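# LOGICAL AND NUMERICAL PARENTS IN MINIMAL TENSOR RANK-ONE DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

The known minimal rank-one decompositions of the probability tables of maximum, minimum, and exclusive-or use only the numbers $0,1,-1$ in the vectors of the parents. The decomposition of addition uses other numbers as well. We ask how many parents can require such numbers. Call a parent *numerical* in a decomposition if one of its vectors has two nonzero entries whose quotient is not a root of unity. We prove that the largest number of numerical parents in a minimal real decomposition of a deterministic table of rank at most $r$ is $\Theta(r\log r)$. The number of parents and the sizes of their finite state sets are unrestricted. Consequently, a family of deterministic tables has bounded real rank exactly when its functions are determined by a bounded number of conjunctions and parities. For complex decompositions, we prove that the bound $O(r\log r)$ holds if and only if Lehmer's conjecture on the Mahler measure is true.

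Keywords: graphical probabilistic models, tensor rank, Boolean functions, Mahler measure

AMS Subject Classification: 15A69, 68T37, 11R06

## 1. INTRODUCTION

The conditional probability table (CPT) of a variable in a Bayesian network grows exponentially with the number of its parents. Savicky and Vomlel [12] proposed to write such a table as a sum of $r$ tensors of rank one. In inference, the table is then replaced by one hidden variable with $r$ states. They found decompositions of minimal length for maximum, minimum, exclusive-or, and addition. Arbitrary real entries are allowed, but in the first three cases the vectors of the parents consist of $0$, $1$, and $-1$. Only addition makes use of other numbers, and there every new parent increases the rank.

We ask whether this is a general law. *If a deterministic table has rank $r$, how many of its parents can need numbers other than $0,1,-1$ in a minimal decomposition?* We show that there is a bound that depends on $r$ alone, and we determine its order of growth.

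Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Consider finitely many variables $X_i$, $i\in N$, with finite state sets $\mathcal X_i$, and write $\mathcal X_A=\times_{i\in A}\mathcal X_i$ for $A\subseteq N$. A tensor is a mapping $\psi:\mathcal X_N\to\mathbb F$.

**Definition 1. Rank-one decomposition.** A *decomposition* of $\psi$ over $\mathbb F$ of length $r$ is an expression
$$\psi=\sum_{b=1}^r\varrho_b,\qquad \varrho_b=\bigotimes_{i\in N}\varphi_{i,b},\tag{1}$$
with nonzero vectors $\varphi_{i,b}:\mathcal X_i\to\mathbb F$. The least possible length is $\operatorname{rank}_{\mathbb F}(\psi)$, and decompositions of this length are *minimal*. A minimal decomposition is *unique* if every minimal decomposition has the same terms $\varrho_b$ up to order.

**Definition 2. Logical and numerical variables.** A vector is *flat* if the quotient of any two of its nonzero entries is a root of unity. Variable $X_i$ is *logical* in (1) if $\varphi_{i,1},\dots,\varphi_{i,r}$ are all flat. Otherwise it is *numerical*.

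Thus a real vector is flat if and only if it is a multiple of a vector with entries in $\{0,1,-1\}$.

If a variable $Y$ is a function $f$ of its parents $X_1,\dots,X_m$, its CPT is the tensor $\psi_f(x,y)=I(y=f(x))$, where $I$ is the indicator of a condition.

**Definition 3.** Let $n_{\mathbb F}(r)$ be the supremum of the number of numerical parents, taken over all minimal decompositions over $\mathbb F$ of all tensors $\psi_f$ with $\operatorname{rank}_{\mathbb F}(\psi_f)\le r$. The number $m$ and the finite state sets are arbitrary.

Put $\tau=(1+\sqrt5)/2$. Logarithms without a base are natural.

**Theorem 1.** As $r\to\infty$,
$$\left(\tfrac12-o(1)\right)r\log_2 r\;\le\; n_{\mathbb R}(r)\;\le\; r\log_\tau r+2r-2 .$$
The upper bound holds for every $r\ge1$.

Over the complex numbers, the answer depends on a constant from number theory. Let $\alpha$ be an algebraic number with conjugates $\alpha_1,\dots,\alpha_n$, and let $a$ be the leading coefficient of its minimal polynomial over $\mathbb Z$. The *Mahler measure* of $\alpha$ is
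$$M(\alpha)=|a|\prod_{j=1}^n\max(1,|\alpha_j|).$$
By Kronecker's theorem, $M(\alpha)>1$ unless $\alpha$ is zero or a root of unity. Let $\mu$ be the infimum of all Mahler measures greater than one. *Lehmer's conjecture* is the statement $\mu>1$. It goes back to a question of 1933 [9] and, as far as we know, is open; see the survey [15].

**Theorem 2.** With $1/\log 1$ read as $+\infty$,
$$\frac1{2\log\mu}\;\le\;\liminf_{r\to\infty}\frac{n_{\mathbb C}(r)}{r\log r}\;\le\;\limsup_{r\to\infty}\frac{n_{\mathbb C}(r)}{r\log r}\;\le\;\frac1{\log\mu}.$$
In particular, $n_{\mathbb C}(r)=O(r\log r)$ if and only if Lehmer's conjecture is true.

Both lower bounds come from Boolean functions of binary parents whose minimal decomposition is unique. Their numerical parents therefore cannot be avoided by choosing another minimal decomposition.

Section 2 illustrates the definitions and discusses earlier work. Section 3 proves the upper bounds, more generally for integer tensors, and describes the functions of bounded real rank. Section 4 constructs the functions that give the lower bounds.

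## 2. LOGICAL PARENTS AND PROBABILISTIC INFERENCE

Consider $m$ binary parents. The minimal decompositions of [4, 12] can be written as
$$\begin{aligned}
I(y=x_1\vee\dots\vee x_m)&=y+(1-2y)\prod_i(1-x_i),\\
I(y=x_1\oplus\dots\oplus x_m)&=\tfrac12+(\tfrac12-y)\prod_i(1-2x_i),\\
I(y=x_1+\dots+x_m)&=\sum_{b=1}^{m+1}\xi_b(y)\prod_i\alpha_b^{x_i},
\end{aligned}$$
where the $\alpha_b$ are distinct real numbers and the $\xi_b$ solve a Vandermonde system.

In the first two lines every parent is logical. The message $\sum_{x_i}P(x_i)\varphi_{i,b}(x_i)$ from such a parent to the hidden variable needs only additions and subtractions. In the third line every parent is numerical once $m\ge3$. This gives $n_{\mathbb R}(r)\ge r-1$ for $r\ge4$, and one might guess that addition is the worst case. Theorem 1 shows that this guess is wrong by a logarithmic factor.

We mention the work closest to ours. Díez and Galán [4] decomposed the maximum. Vomlel [16] treated arbitrary functions, restricting the vectors of the parents to entries $0$ and $1$. Threshold and $\ell$-out-of-$k$ tables were studied by Vomlel [17] and by Vomlel and Tichavský [18], who also used complex decompositions. Shitov [14] showed that the rank problem for integer tensors with three variables encodes arbitrary systems of polynomial equations. So some exceptional variables must be expected in any general result.

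Hambardzumyan, Lovett, and Shirley [7] write a $0/1$ tensor of rank $r$ with a fixed number $\ell$ of variables as a signed sum of $O((r\log r)^{\ell-1})$ rank-one $0/1$ tensors. Our bounds concern the minimal decomposition itself and do not depend on the number of variables. Our description of functions of bounded rank resembles the idempotent theorems of Cohen [3] and of Green and Sanders [6]. There the summands are characters of a group from the outset, whereas here their form has to be proved. A different combinatorial reformulation of Lehmer's conjecture was given by Breuillard and Varjú [2]. We know of no earlier upper bound on $n_{\mathbb F}(r)$.

## 3. UPPER BOUND ON THE NUMBER OF NUMERICAL VARIABLES

We first set aside at most $2r-2$ variables so that the remaining ones index a family of simultaneously diagonalizable integer matrices. Simultaneous diagonalization of slices is a classical tool for tensor decomposition [8]. A determinant then bounds the total height of the remaining vectors, and every numerical variable uses up a definite part of this total.

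### 3.1. Reduction to diagonal matrices

For a rank-one tensor $\varrho=\otimes_{i\in N}\varphi_i$, write $\varrho^A=\otimes_{i\in A}\varphi_i$, with $\varrho^\emptyset=1$. A *circuit* is a linearly dependent family whose proper subfamilies are independent. Part (b) of the next lemma is known [10, Corollary 21]. We include a short proof.

**Lemma 1.** Let rank-one tensors $\varrho_b=\otimes_{i\in N}\varphi_{i,b}$, $b=1,\dots,n$, span a space of dimension $d$. There is $A\subseteq N$ with $|A|\le d-1$ such that

(a) $\varrho_1^A,\dots,\varrho_n^A$ span a space of dimension $d$, and

(b) if the $\varrho_b$ form a circuit, then for each $i\notin A$ the vectors $\varphi_{i,1},\dots,\varphi_{i,n}$ are proportional.

*Proof.* The assertions are unaffected by rescaling the vectors. For each $i$, choose a linear functional that vanishes on none of the $\varphi_{i,b}$, and rescale them so that it has value one on all of them.

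Let $W_A\subseteq\mathbb F^n$ be the span of the vectors $(\varrho_b^A(x_A))_{b=1}^n$, $x_A\in\mathcal X_A$. Its dimension equals that of the span of the $\varrho_b^A$. The space $W_\emptyset$ is spanned by the all-ones vector, and by our scaling each $W_{\{i\}}$ contains this vector. For $i\notin A$, the space $W_{A\cup\{i\}}$ is spanned by the entrywise products $v*u$ with $v\in W_{\{i\}}$ and $u\in W_A$. In particular, it contains $W_A$.

Start with $A=\emptyset$ and add one index at a time, as long as some index increases the dimension. This stops after at most $d-1$ steps. At that moment
$$v*W_A\subseteq W_A\qquad\text{for all } i\notin A,\ v\in W_{\{i\}}.\tag{2}$$
Repeated use of (2) gives $W_N=W_A$, which proves (a).

For a circuit, $W_A=W_N$ is a hyperplane $\{u:\sum_b a_bu_b=0\}$ with all $a_b\ne0$. By (2), the vector $v*a$ also annihilates this hyperplane. Hence it is a multiple of $a$, and $v$ is constant. So $\varphi_{i,b}(x_i)$ does not depend on $b$ when $i\notin A$. □

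**Lemma 2.** Let (1) be a minimal decomposition of $\psi\neq0$ over $\mathbb F$. There are a set $K\subseteq N$ with $|N\setminus K|\le2r-2$, an integer $1\le s\le r$, rank-one tensors $\chi_1,\dots,\chi_s$ on $\mathcal X_K$, and nonsingular $s\times s$ matrices $\boldsymbol P,\boldsymbol Q$, all over $\mathbb F$, such that

(a) every $\varrho_b^K$ is proportional to some $\chi_c$, and

(b) for every $z\in\mathcal X_K$, each entry of the matrix
$$\boldsymbol H(z)=\boldsymbol P\,\operatorname{diag}(\chi_1(z),\dots,\chi_s(z))\,\boldsymbol Q^{T}$$
is an entry of $\psi$.

*Proof.* The terms of a minimal decomposition are linearly independent. By Lemma 1(a), there is a set $A$ with $|A|\le r-1$ for which the $\varrho_b^A$ are independent. They remain independent when $A$ is enlarged.

Divide the tensors $\varrho_b^{N\setminus A}$ into classes of proportional tensors, and let $s$ be the number of classes. Then
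$$|A|+s\le 2r-1.\tag{3}$$
If representatives of the classes are dependent, they contain a circuit, say with $n$ members. By Lemma 1(b), adding at most $n-2$ indices to $A$ merges these $n$ classes. No class is split, so $s$ decreases by at least $n-1$ and (3) is preserved. Repeat this until the representatives $\theta_1,\dots,\theta_s$ are independent.

Now $\psi=\sum_c p_c\otimes\theta_c$, where $p_c$ is a combination, with nonzero coefficients, of the $\varrho_b^A$ in class $c$. The $p_c$ are therefore independent. Lemma 1(a) gives $B\subseteq N\setminus A$ with $|B|\le s-1$ such that the tensors $q_c=\theta_c^B$ are independent. Put $K=N\setminus(A\cup B)$ and $\chi_c=\theta_c^K$. By (3) we have $|N\setminus K|\le 2r-2$, and
$$\psi=\sum_{c=1}^s p_c\otimes q_c\otimes\chi_c .$$
Let $\boldsymbol P$ consist of $s$ independent rows of the matrix with columns $p_c$, and define $\boldsymbol Q$ from the $q_c$ in the same way. □

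### 3.2. Heights

We recall standard facts from [1, Chapter 1]. Let $E$ be a number field. For each place $v$ of $E$, let $|\cdot|_v$ extend the ordinary or a $p$-adic absolute value of $\mathbb Q$, and put $\varepsilon_v=[E_v:\mathbb Q_v]/[E:\mathbb Q]$. The weights $\varepsilon_v$ of the archimedean places sum to one. The product formula says that $\sum_v\varepsilon_v\log|a|_v=0$ for nonzero $a\in E$.

The *height* of a nonzero vector $u$ over $E$ is
$$h(u)=\sum_v\varepsilon_v\log\|u\|_v,\qquad \|u\|_v=\max_j|u_j|_v .$$
It is nonnegative, does not change when $u$ is rescaled or $E$ is enlarged, and satisfies $h(u\otimes u')=h(u)+h(u')$. If $\alpha$ is the quotient of two nonzero entries of $u$, then
$$h(u)\ \ge\ h((1,\alpha))=\frac{\log M(\alpha)}{\deg\alpha}.\tag{4}$$

Suppose that $K\ne\emptyset$ in Lemma 2. Order each $\mathcal X_i$, and order $\mathcal X_K$ lexicographically. After moving scalars into $\boldsymbol P$, we can write $\chi_c=\otimes_{i\in K}\chi_{i,c}$, where the first nonzero entry of every $\chi_{i,c}$ is one. Then the first nonzero entry of $\chi_c$ is also one, and $\chi_c$ determines the vectors $\chi_{i,c}$.

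**Lemma 3.** Suppose that the entries of $\psi$ are integers of absolute value at most $L$. For every field automorphism $\sigma$ of $\mathbb C$, there is a permutation $\pi$ with $\sigma(\chi_{i,c})=\chi_{i,\pi(c)}$ for all $i$ and $c$. The entries of the $\chi_{i,c}$ are algebraic, and
$$\sum_{i\in K}\sum_{c=1}^s h(\chi_{i,c})\le s\log(Ls).\tag{5}$$

*Proof.* Take indeterminates $t_z$, $z\in\mathcal X_K$, and put $\ell_c(t)=\sum_z\chi_c(z)t_z$. By Lemma 2(b), the polynomial
$$D(t)=\det\Big(\sum_z t_z\boldsymbol H(z)\Big)=\kappa\prod_{c=1}^s\ell_c(t),\qquad \kappa=\det\boldsymbol P\det\boldsymbol Q\neq0,$$
has integer coefficients. Its lexicographically leading coefficient is $\kappa$, so $\kappa\in\mathbb Z$.

By unique factorization, $\sigma$ permutes the normalized linear forms $\ell_c$, counted with multiplicity. This proves the first assertion. Every entry of every $\chi_{i,c}$ thus has a finite orbit under the automorphisms of $\mathbb C$, and so is algebraic.

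Let $E$ be the number field generated by these entries. By the product formula, the left-hand side of (5) equals
$$\sum_c h(\chi_c)=\sum_v\varepsilon_v\log\Gamma_v,\qquad \Gamma_v=|\kappa|_v\prod_c\|\chi_c\|_v .$$
If $v$ is nonarchimedean, Gauss's lemma shows that $\Gamma_v$ is the largest $v$-adic absolute value of a coefficient of $D$. Hence $\Gamma_v\le1$. If $v$ is archimedean, then $|a|_v=|\sigma(a)|$ for some automorphism $\sigma$ of $\mathbb C$. By the first assertion, $\Gamma_v$ then equals
$$\Gamma=|\kappa|\prod_c\max_z|\chi_c(z)| .$$
It remains to prove $\log\Gamma\le s\log(Ls)$.

Choose a set $Z\subseteq\mathcal X_K$ with $|Z|\le s$ that contains a point of maximum of each $|\chi_c|$. Let the $t_z$, $z\in Z$, be independent and uniformly distributed on the complex unit circle, and let the other $t_z$ be zero. Jensen's formula gives $\mathbb E\log|at_z+a'|\ge\log|a|$ for constants $a\neq0$ and $a'$. Applying it at the point of maximum of each $|\chi_c|$, with the other variables fixed, we obtain
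$$\log\Gamma\le\mathbb E\log|D(t)| .$$
Each entry of $\sum_zt_z\boldsymbol H(z)$ has mean squared modulus at most $sL^2$. So each row has mean squared length at most $s^2L^2$. Hadamard's inequality and the concavity of the logarithm now give $\mathbb E\log|D(t)|\le s\log(Ls)$. □

### 3.3. Integer tensors

Let $\mu_r$ be the least Mahler measure greater than one of an algebraic number of degree at most $r$. It exists because only finitely many algebraic numbers have bounded degree and bounded measure.

**Theorem 3.** Let $\psi\ne0$ have integer entries of absolute value at most $L$, and let $r=\operatorname{rank}_{\mathbb F}(\psi)$. Every minimal decomposition of $\psi$ over $\mathbb F$ has at most
$$2r-2+\frac{r\log(Lr)}{\log\beta}$$
numerical variables, where $\beta=\tau$ for $\mathbb F=\mathbb R$ and $\beta=\mu_r$ for $\mathbb F=\mathbb C$.

*Proof.* Apply Lemma 2. We may assume $K\ne\emptyset$. By (5), it suffices to show that $\sum_ch(\chi_{i,c})\ge\log\beta$ whenever $i\in K$ and $X_i$ is numerical.

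By Lemma 2(a), some $\chi_{i,c}$ is not flat. Take $x,x'\in\mathcal X_i$ such that $\alpha=\chi_{i,c}(x')/\chi_{i,c}(x)$ is defined and is neither zero nor a root of unity. By Lemma 3, every conjugate of $\alpha$ equals $\chi_{i,c'}(x')/\chi_{i,c'}(x)$ for some $c'$. Distinct conjugates need distinct indices $c'$. Hence $\deg\alpha\le s\le r$, and (4) gives
$$\sum_ch(\chi_{i,c})\ge\log M(\alpha)\ge\log\mu_r .$$
This proves the complex case.

In the real case all conjugates of $\alpha$ are real, and we need $M(\alpha)\ge\tau$. This is a weak form of a theorem of Schinzel [13], and it can be checked directly. If $\alpha$ is not an algebraic unit, then the leading or the constant coefficient of its minimal polynomial has absolute value at least two, and so $M(\alpha)\ge2$. If $\alpha$ is a unit, then $\alpha-1/\alpha$ is a nonzero algebraic integer. Some conjugate $\alpha'$ of $\alpha$ therefore satisfies $|\alpha'-1/\alpha'|\ge1$. Since $\alpha'$ is real, $\max(|\alpha'|,1/|\alpha'|)\ge\tau$. As $M(\alpha)=M(1/\alpha)$, the claim follows. □

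Taking $\psi=\psi_f$ and $L=1$, and using $\mu_r\ge\mu$, we get the upper bounds in Theorems 1 and 2.

**Remark.** Dobrowolski's theorem [5] implies $1/\log\mu_r=O(\log^3r)$. Thus $n_{\mathbb C}(r)=O(r\log^4r)$ holds unconditionally. Theorem 3 also applies to nondeterministic CPTs whose entries have $j$ decimal places, with $L=10^j$.

**Example 1.** Let $m\ge2$ be even. For $x\in\{0,1\}^m$, let $\psi(x)$ be the Fibonacci number with index $x_1+\dots+x_m-m/2$. Binet's formula gives a minimal decomposition of length two, with the vectors $(1,\tau)$ and $(1,-1/\tau)$. All $m$ variables are numerical. We may take $L=\tau^{m/2-1}$, and the bound of Theorem 3 is then less than $m+3$. So $\tau$ cannot be replaced by a larger constant in that theorem.

### 3.4. Functions of bounded rank

Given sets $C_i\subseteq\mathcal X_i$, call $\bigwedge_iI(x_i\in C_i)$ a *conjunction* and $\bigoplus_iI(x_i\in C_i)$ a *parity*. Let $\nu(f)$ be the least total number of conjunctions and parities whose values determine the value of $f$.

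**Theorem 4.** Let $r=\operatorname{rank}_{\mathbb R}(\psi_f)$. Then $f$ is determined by at most $n_{\mathbb R}(r)$ of the parents together with $r$ conjunctions and $r$ parities of the other parents. Moreover,
$$\log_2r\le\nu(f)\le r\,(n_{\mathbb R}(r)+2)=O(r^2\log r).$$
Hence the real rank is bounded on a family of functions if and only if $\nu$ is bounded on it.

*Proof.* Fix a minimal decomposition. In each term, the product of the vectors of the logical parents has the form $a\cdot u(x)(-1)^{v(x)}$, where $a$ is a constant, $u$ is a conjunction, and $v$ is a parity. This proves the first assertion.

The slices of $\psi_f$ obtained by fixing the value of a parent $X_i$ are $0/1$ tensors in a space of dimension at most $r$. Each slice is therefore determined by its entries at some $r$ fixed positions. As a function of $x_i$, each of these entries has the form $I(x_i\in C)$, which is a conjunction. Values of $X_i$ with equal slices can be exchanged without changing $f$. So every numerical parent can be replaced by $r$ conjunctions, which proves the upper bound.

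Conversely, suppose that $\nu$ conjunctions $u_j$ and parities $v_j$ determine $f$. Each function $x\mapsto I(y=f(x))$ is a multilinear polynomial in the $\nu$ functions $u_j$ and $(-1)^{v_j}$. There are $2^\nu$ monomials, and each is a tensor of rank at most one. Hence $r\le2^\nu$. □

## 4. FUNCTIONS WITH MANY NUMERICAL PARENTS

A numerical term such as $2^{x_1+\dots+x_k}$ takes large values, and in a Boolean function other terms must cancel them. We let many numerical terms share the terms that cancel them. The sharing follows the incidence of points and lines in a finite plane.

Minimality will follow from this generalization of Kruskal's uniqueness theorem.

**Theorem 5 (Lovitz and Petrov [10, Theorem 2]).** Consider a decomposition (1) with $|N|\ge3$ and $r\ge2$. For $S\subseteq\{1,\dots,r\}$, let $d_i^S$ be the dimension of the span of the vectors $\varphi_{i,b}$, $b\in S$. If
$$\sum_{i\in N}(d_i^S-1)\ge2|S|-1$$
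whenever $|S|\ge2$, then the decomposition is minimal and unique.

For $z\in\{0,1\}^k$, let $|z|$ be the number of ones in $z$, and let $\delta(z)=I(z=0)$.

**Definition 4. Pattern.** A *pattern* of length $w$ over $\mathbb F$ is an expression $g=\sum_{j=1}^wa_j\theta_j$ with the following properties. The coefficients $a_j$ are nonzero. The $\theta_j$ are distinct rank-one tensors on $\{0,1\}^k$ with $\theta_j(0)=1$ and $\theta_j\ne\delta$. For every $n\ge1$, the function
$$g^{(n)}(z_1,\dots,z_n)=\sum_{j=1}^wa_j\,\theta_j(z_1)\cdots\theta_j(z_n),\qquad z_1,\dots,z_n\in\{0,1\}^k,$$
takes only the values $0$ and $1$.

Note that $g^{(n)}$ equals $g(z)$ if one argument is $z$ and all the others are zero.

**Lemma 4.** Let $\lambda_1,\dots,\lambda_d\in\mathbb F$ be distinct and nonzero, let $c_1,\dots,c_d\in\mathbb F$ be nonzero, and let $k\ge8d\ge 8$. Let $g_1,\dots,g_q$, $q\ge2$, be patterns of length at most $w$, not necessarily distinct, such that
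$$\sum_{t=1}^qg_t(z)=\sum_{j=1}^dc_j\lambda_j^{|z|}\qquad\text{for all } z\in\{0,1\}^k\setminus\{0\}.\tag{6}$$
For every prime $p\ge kqw$, there is a Boolean function $f$ of $kp^2$ binary parents with
$$dp^2\le\operatorname{rank}_{\mathbb F}(\psi_f)\le(d+1/k)\,p^2+2 .$$
The minimal decomposition of $\psi_f$ is unique, and the vectors of every parent include multiples of $(1,\lambda_1),\dots,(1,\lambda_d)$.

*Proof.* Call the pairs $(t,u)\in\{1,\dots,q\}\times\mathbb Z_p$ *points*, and call $t$ the *type* of the point. The *lines* are the $p^2$ sets
$$\{(t,\gamma+\gamma't):1\le t\le q\},\qquad\gamma,\gamma'\in\mathbb Z_p .$$
Each line has one point of each type, and each point lies on $p$ lines. Since $p$ is prime and $q<p$, two distinct points lie on at most one common line.

Give each line $e$ its own block of $k$ parents, with values $x_e\in\{0,1\}^k$. For a point $a$ of type $t$ and for a line $e$, define
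$$G_a(x)=g_t^{(p)}\big((x_{e'})_{e'\ni a}\big)\prod_{e'\not\ni a}\delta(x_{e'}),\qquad
U_e(x)=\sum_{j=1}^dc_j\lambda_j^{|x_e|}\prod_{e'\ne e}\delta(x_{e'}).$$
Put
$$f(x)=\sum_aG_a(x)-\sum_eU_e(x)+c_0\,I(x=0),\tag{7}$$
where $c_0$ is chosen so that $f(0)=0$.

We check that $f$ is Boolean. Suppose that exactly one block $x_e$ is nonzero. Then only $U_e$ and the $G_a$ with $a\in e$ contribute, and $f(x)=0$ by (6). Suppose that at least two blocks are nonzero. Then all $U_e$ vanish, and $G_a(x)$ can be nonzero only if $a$ lies on the lines of all nonzero blocks. There is at most one such point, so $f(x)\in\{0,1\}$.

Substitute (7) into $\psi_f(x,y)=(1-y)+(2y-1)f(x)$ and expand. This gives a decomposition with four kinds of terms:

- $dp^2$ *line terms*, from the $U_e$;
- at most $pqw\le p^2/k$ *point terms*, from the $G_a$;
- the *constant term* $1-y$;
- the *origin term* $c_0(2y-1)I(x=0)$, omitted if $c_0=0$.

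The line terms supply the required vectors, so it remains to verify the condition of Theorem 5.

Scale all vectors of parents to have first entry one. Say that a parent *separates* a set $S$ of terms if its vectors in these terms are not all equal. Such a parent has $d_i^S=2$. Call a block *active* in a term if the factor of the term on this block is not $\delta$. A block that is active in one term of $S$ and inactive in another contains a separating parent. The origin, line, point, and constant terms have $0$, $1$, $p$, and $p^2$ active blocks, respectively.

Let $S$, $|S|\ge2$, contain $n_1$ line terms and $n_2$ point terms, and put $n=\max(1,n_1,n_2)$. Then $|S|\le4n$, so it suffices to find $8n-1$ separating parents.

*Case $n=1$.* The set $S$ contains two terms of different kinds. The origin term and a line term are separated by $k\ge8$ parents. For any other two kinds, the numbers of active blocks differ by at least $p-1\ge7$.

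*Case $n=n_1\ge2$.* The line terms in $S$ belong to at least $n/d$ lines. A term of line $e$ differs from every other line term at every parent of block $e$, because the $\lambda_j$ are distinct and nonzero. This gives at least $kn/d\ge8n$ separating parents.

*Case $n=n_2\ge2$.* The point terms in $S$ belong to at least $n/w$ points. Counting incidences shows that at least $np/(wq)\ge8n$ lines meet this set of points. If the set is a single point, then the block of each of these lines contains a separating parent, since the tensors $\theta_j$ of a pattern are distinct. Otherwise, at most one of these lines contains the whole set. The block of each remaining line is active in one term of $S$ and inactive in another. This gives at least $8n-1$ separating parents. □

### 4.1. Real decompositions

*Proof of the lower bound in Theorem 1.* For nonempty $T\subseteq\{1,\dots,k\}$, the rank-one tensor
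$$g_T(z)=\prod_{i\notin T}(1-z_i)$$
is a pattern of length one. For $z\ne0$, counting the sets $T$ that contain the support of $z$ gives
$$\sum_{T\neq\emptyset}g_T(z)=2^k\left(\tfrac12\right)^{|z|}.$$
This is (6) with $d=w=1$, $q=2^k-1$, and $\lambda_1=1/2$.

For a large prime $p$, let $k$ be the largest integer with $k2^k\le p$. Then $k\sim\log_2p$. Lemma 4 gives a table of rank $r_p\sim p^2$ in which all
$$kp^2\sim\tfrac12r_p\log_2r_p$$
parents are numerical.

Given a large $r$, take the largest prime $p$ with $r_p\le r$. The ratio of consecutive primes tends to one, so $r_p\sim r$. Since $n_{\mathbb R}(r)\ge n_{\mathbb R}(r_p)$, the bound follows. □

### 4.2. Complex decompositions

Over $\mathbb C$ there are more patterns. Let $\omega$ be a primitive $(k+1)$-th root of unity. For each integer $\ell$,
$$I\big(|z|\equiv\ell \bmod (k+1)\big)=\frac1{k+1}\sum_{j=0}^k\omega^{-j\ell}\,\omega^{j|z|}\tag{8}$$
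is a pattern of length $k+1$. Indeed, the corresponding function $g^{(n)}$ tests the same congruence for $|z_1|+\dots+|z_n|$. Sums of these patterns can cancel any positive integer function of $|z|$. A number of small Mahler measure provides such a function that has few exponential terms and stays small on a long interval.

*Proof of the lower bound in Theorem 2.* Fix an algebraic integer $\alpha$ of degree $n$ with $M(\alpha)>1$. Put $h=\log M(\alpha)/n$. Let $\sigma_1,\dots,\sigma_n$ be the embeddings of $\mathbb Q(\alpha)$ in $\mathbb C$. The numbers $\alpha_j=\sigma_j(\alpha)$ are distinct, and none is zero or a root of unity.

We use Minkowski's theorem in the following form [11, Chapter I, Theorem 5.3]. There is a constant $C>0$, depending only on $\mathbb Q(\alpha)$, with this property. If positive numbers $R_1,\dots,R_n$ agree on complex conjugate embeddings and $\prod_jR_j\ge C^n$, then some nonzero algebraic integer $\eta\in\mathbb Q(\alpha)$ satisfies $|\sigma_j(\eta)|\le R_j$ for all $j$.

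For a given $k$, apply this to
$$R_j=Ce^{kh}\max(1,|\alpha_j|)^{-k},$$
whose product is $C^n$. The numbers
$$u_\ell=\sum_{j=1}^n\sigma_j(\eta)\,\alpha_j^\ell,\qquad 0\le \ell\le k,$$
are traces of algebraic integers, so they lie in $\mathbb Z$. They satisfy $|u_\ell|\le nCe^{kh}$. With $V_k=\lfloor nCe^{kh}\rfloor+1$, we have $1\le u_\ell+V_k\le2V_k$.

For each $\ell=1,\dots,k$, take $u_\ell+V_k$ copies of the pattern (8). At $z\ne0$, the sum of all these patterns is
$$V_k\cdot1^{|z|}+\sum_{j=1}^n\sigma_j(\eta)\,\alpha_j^{|z|}.$$
This is (6) with $d=n+1$, $w=k+1$, and $k\le q\le2kV_k$.

For a large prime $p$, let $k$ be the largest integer with $2k^2(k+1)V_k\le p$. Then $k\sim(\log p)/h$. Lemma 4 gives a table of complex rank $r_p\sim(n+1)p^2$ with $kp^2$ numerical parents. Passing from $r_p$ to all large $r$ as in Section 4.1, we obtain
$$\liminf_{r\to\infty}\frac{n_{\mathbb C}(r)}{r\log r}\ge\frac1{2(n+1)h}.\tag{9}$$

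Now let $\alpha'$ be a $j$-th root of $\alpha$. It is an algebraic integer of degree at most $jn$, and $h((1,\alpha'))=h/j$. By (4), the bound (9) for $\alpha'$ is at least $j/(2(jn+1)h)$. Letting $j\to\infty$ gives
$$\liminf_{r\to\infty}\frac{n_{\mathbb C}(r)}{r\log r}\ge\frac1{2nh}=\frac1{2\log M(\alpha)} .$$
An algebraic number that is not an algebraic integer has measure at least $2=M(2)$. So $\mu$ is also the infimum of the measures greater than one of algebraic integers, and the theorem follows. □

**Example 2.** Lehmer [9] found an algebraic integer of degree ten with measure $1.17628\ldots$ It gives $n_{\mathbb C}(r)\ge3r\log r$ for all large $r$. By Theorem 1, $n_{\mathbb R}(r)\le2.1\,r\log r$ for all large $r$. So complex decompositions admit more numerical parents than real ones, whatever the answer to Lehmer's question.

## 5. CONCLUSIONS

In every minimal real decomposition of a deterministic table of rank $r$, all but $O(r\log r)$ parents enter only through conjunctions and parities, and this order is best possible. The entries $0,1,-1$ in the decompositions of maximum and exclusive-or thus reflect a general property of tables with many parents and small rank. Over the complex numbers, where roots of unity replace signs, the same bound is equivalent to Lehmer's conjecture.

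We have not determined the leading constants. Our bounds differ by a factor less than three in the real case and, if Lehmer's conjecture holds, by a factor of two in the complex case. The results concern exact decompositions and do not cover rank-one approximations.
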